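# Limits of Slopes in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine which functions are epigraphical limits of slopes of lower semicontinuous proper convex functions on an arbitrary infinite dimensional Banach space. They are the functions which majorize the slope of some Lipschitz convex function and are lower semicontinuous with respect to its midpoint gap. This class does not change under equivalent renorming. It contains all lower semicontinuous functions with positive infimum if and only if the space admits an equivalent locally uniformly rotund norm.

*Keywords:* Convex function, slope, epigraphical convergence, convergence of subdifferentials, locally uniformly rotund norm.

*2020 Mathematics Subject Classification:* Primary: 49J52; secondary: 49J45, 46B03.

## 1. Introduction

Daniilidis, Salas and Tapia-García [3] proved in finite dimensions that subdifferentials may be replaced by slopes in Attouch's theorem, when the limit function is bounded from below. Pérez-Aros, Thibault and Zagrodny obtained infinite dimensional versions, first in separable Banach spaces [14] and then in Asplund spaces [15], under a compactness type assumption (CTA) on the sequence $\{f_k\}_k$ of lower semicontinuous (lsc) proper convex functions. A notable feature of [15, Theorem 4.9] is that the limit is not prescribed. There the slopes $s_{f_k}$ are supposed to epi-converge to some function $\psi$ which is suitably small along a sequence, and one of the conclusions is that $\psi$ is itself the slope of a convex function. Examples in [14] show that the convergences of slopes and of subdifferentials are not equivalent without compactness. In the metric setting, Muratori and Savaré [11, Section 4.4] give an example where the limit of the slopes is not the slope of the limit.

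These works compare a limit of slopes with the slope of a convex function. We ask instead *what the function $\psi$ can be when no compactness is assumed*. To our knowledge this question has not been considered. We answer it in every infinite dimensional Banach space by a necessary and sufficient condition involving a single Lipschitz convex function (Theorem 4.3). It follows that in each such space the implication from slopes to subdifferentials fails, without (CTA), at *every* nonconstant limit function. It also follows that limits of slopes can be almost arbitrary. Every lsc function with positive infimum is such a limit exactly when the space is infinite dimensional and has an equivalent locally uniformly rotund (LUR) norm (Theorem 5.1). In those spaces the condition becomes explicit for functions with a bounded sublevel set at some positive level (Theorem 5.2).

Three ideas are borrowed from Banach space theory. We perturb by normalized weak$^*$ null sequences [10, 12]; compare the use of weak$^*$ convergent sequences to separate convergences of convex sets in [2]. We alternate primal and dual perturbations in the spirit of Asplund's averaging [1] and of its Baire category form [7]. Finally, we use Stone's theorem to build LUR norms, as Orihuela and Troyanski do in [13].

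Section 2 introduces the condition. Section 3 contains a regularization which allows us to dispense with any smoothness or separability of the space. The characterization is established in Section 4, and Section 5 treats LUR norms.

## 2. Slopes and midpoint gaps

Let $(E,\|\cdot\|)$ be a real Banach space, $\|\cdot\|_*$ the dual norm and $\mathbb B_*$ the closed unit ball of $E^*$. For an lsc proper convex function $f$ on $E$ we write $f^*$ for its conjugate and, for $\delta\ge0$,
$$\partial_\delta f(x):=\{\xi\in E^*\mid f(y)\ge f(x)+\langle \xi,y-x\rangle-\delta\ \text{ for all } y\in E\}.$$
Thus $\partial f=\partial_0f$. If $f$ is $L$-Lipschitz on $E$, then $\operatorname{dom}f^*\subset L\mathbb B_*$ and each $\partial_\delta f(x)$ is a nonempty convex weak$^*$ compact subset of $L\mathbb B_*$. The *slope* of $f$ is
$$s_f(x):=\inf\{\|\xi\|_*\mid \xi\in\partial f(x)\},$$
with $\inf\emptyset=+\infty$. By weak$^*$ compactness this infimum is attained whenever it is finite.

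Recall that $\psi_k\xrightarrow{e}\psi$ means that, for every $x\in E$, one has $\liminf_k\psi_k(x_k)\ge\psi(x)$ for all sequences $x_k\to x$, and $\limsup_k\psi_k(x_k)\le\psi(x)$ for at least one of them. The first inequality then also holds along subsequences. Painlevé-Kuratowski convergence of subsets of $E\times E^*$, denoted $\xrightarrow{PK}$, refers to the norm topology. Our object is the class
$$\mathcal L(E):=\{\psi:E\to[0,+\infty]\mid s_{f_k}\xrightarrow{e}\psi\ \text{ for some lsc proper convex functions } f_k\}.$$

The following facts are standard.

**Lemma 2.1.** *Let $f$ be an lsc proper convex function on $E$, let $x\in\operatorname{dom}f$ and let $t,\varepsilon\ge0$.*

(a) *$s_f(x)\le t$ if and only if $f(y)\ge f(x)-t\|y-x\|$ for all $y\in E$.*

(b) *If $f(y)\ge f(x)-t\|y-x\|-\varepsilon$ for all $y\in E$, then there is $x'$ with $\|x'-x\|\le\sqrt\varepsilon$ and $s_f(x')\le t+\sqrt\varepsilon$.*

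**Proof.** The inequality in (a) says that $0\in\partial(f+t\|\cdot-x\|)(x)=\partial f(x)+t\mathbb B_*$. For (b), Ekeland's principle [5] applied to $f+t\|\cdot-x\|$ gives $x'$ with $\|x'-x\|\le\sqrt\varepsilon$ and $f(y)\ge f(x')-(t+\sqrt\varepsilon)\|y-x'\|$ for all $y$. Then (a) applies. $\square$

By (a), slopes are lsc, and $s_{f+g}\le s_f+s_g$ for continuous convex functions $f,g$. In particular, constant sequences show that every slope belongs to $\mathcal L(E)$.

The *midpoint gap* of a convex function $g$ at two points of its domain is
$$M_g(x,z):=g(x)+g(z)-2g\Big(\frac{x+z}2\Big)\ge 0 .$$

**Definition 2.2.** A $1$-Lipschitz convex function $\Phi:E\to\mathbb R$ is a *carrier* of $\psi:E\to[0,+\infty]$ provided that

(C1) $s_\Phi\le\psi$ on $E$;

(C2) $\psi(x)\le\liminf_n\psi(z_n)$ whenever $M_\Phi(x,z_n)\to0$.

No convergence or boundedness of $\{z_n\}_n$ is required in (C2). Equivalently, (C2) says that for every $x$ and every real $t<\psi(x)$ there is $\delta>0$ such that $M_\Phi(x,z)\le\delta$ implies $\psi(z)>t$.

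Carriers will be assembled from countably many convex functions as follows.

**Lemma 2.3.** *Let $\psi:E\to[0,+\infty]$ and let $\gamma_i$, $i\in\mathbb N$, be Lipschitz convex functions on $E$ with $s_{\gamma_i}\le L_i\psi$ for some reals $L_i>0$. There is a $1$-Lipschitz convex function $\Phi$ satisfying* (C1) *such that $M_\Phi(x,z_n)\to0$ implies*
$$\gamma_i(z_n)\to\gamma_i(x)\quad\text{and}\quad\gamma_i\Big(\frac{x+z_n}2\Big)\to\gamma_i(x)\quad\text{for all } i.$$

**Proof.** After scaling and adding constants, we may suppose that $\gamma_i$ is $1$-Lipschitz, $s_{\gamma_i}\le\psi$ and $\gamma_i(0)=0$. The function $\theta(r):=\log(1+e^r)$ is increasing, strictly convex and $1$-Lipschitz. Hence $\Phi:=\sum_i2^{-i}\theta\circ\gamma_i$ is convex and $1$-Lipschitz, and it satisfies (C1) by Lemma 2.1(a). Moreover,
$$2^iM_\Phi(x,z)\ge M_{\theta\circ\gamma_i}(x,z)\ge M_\theta(\gamma_i(x),\gamma_i(z)).$$
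The function $b\mapsto M_\theta(a,b)$ vanishes at $a$, is strictly decreasing on $(-\infty,a]$ and is strictly increasing on $[a,+\infty)$. So $M_\Phi(x,z_n)\to0$ forces $\gamma_i(z_n)\to\gamma_i(x)$. As $M_{\theta\circ\gamma_i}(x,z_n)\to0$, we then get $\theta(\gamma_i((x+z_n)/2))\to\theta(\gamma_i(x))$, which gives the second limit. $\square$

## 3. A regularization of convex functions

The slope of a supremum of affine functions may drop where several of them are active, because a convex combination of their gradients can have a smaller norm. To prevent this, we modify a given convex function so that the functions $\xi\mapsto\|\xi+\eta h\|_*$ are almost constant on its approximate subdifferentials, while its midpoint gap is not lost. It is essential that the estimates do not depend on $h$.

From now on $a_j:=2^{-j-2}$ for $j\in\mathbb N$.

**Proposition 3.1.** *There are numbers $\delta_j\in(0,a_j^2]$ with the following property. For every $1$-Lipschitz convex function $\Phi$ on $E$, every $h\in E^*$ with $\|h\|_*=1$ and every $k\in\mathbb N$, there is a $1$-Lipschitz convex function $g$ on $E$ such that, for all $j\le k$ and $x,z\in E$:*

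(a) *$s_g(x)\le\frac12s_\Phi(x)$;*

(b) *$M_g(x,z)\le\delta_j$ implies $M_\Phi(x,z)\le2a_j$;*

(c) *$\big|\,\|\xi+\eta h\|_*-\|\xi'+\eta h\|_*\big|\le5a_j$ for all $\xi,\xi'\in\partial_{\delta_j}g(x)$ and $\eta\in[0,j]$.*

**Proof.** Put $T_j:=\{0,a_j,2a_j,\dots,j\}$ and $\beta_j:=a_j/\big(2(2j+1)\operatorname{card}T_j\big)$. Define
$$\lambda_1:=a_1^2/8,\qquad \delta_j:=\lambda_j\beta_ja_j^2/8,\qquad\lambda_{j+1}:=\delta_j/4 .$$
These numbers do not depend on $\Phi$, $h$ or $k$. Since $\lambda_{j+1}\le\lambda_j/4$, we have $\delta_j\le\lambda_j\le a_j^2/8$ and
$$4\sum_{i\ge j}\lambda_i\le a_j^2,\qquad 2\sum_{i>j}\lambda_i\le\delta_j. \tag{1}$$

Consider on $\mathbb B_*$ the weak$^*$ lsc convex function
$$\chi_j(\xi):=\Big(1+\frac{a_j}2\Big)\|\xi\|_*+\beta_j\sum_{\eta\in T_j}\big(\|\xi+\eta h\|_*^2-\eta^2\big).$$
Each term of the sum has absolute value at most $(2j+1)\|\xi\|_*$, so
$$\|\xi\|_*\le\chi_j(\xi)\le(1+a_j)\|\xi\|_*\le2. \tag{2}$$
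Starting from $p_0:=0$, set
$$u_j:=p_{j-1}+a_j\Phi,\qquad p_j(x):=\sup_{\xi\in\mathbb B_*}\big\{\langle\xi,x\rangle-u_j^*(\xi)-\lambda_j\chi_j(\xi)\big\}.$$
By induction, $u_j$ and $p_j$ are convex and Lipschitz with constant $a_1+\dots+a_j\le1/4$. By (2) and the biconjugation theorem in $(E^*,w^*)$,
$$0\le u_j-p_j\le2\lambda_j\ \text{ on } E,\qquad p_j^*=u_j^*+\lambda_j\chi_j\ \text{ on }\mathbb B_*. \tag{3}$$
We show that $g:=p_k$ has the required properties.

(a) Take $\xi_0\in\partial u_j(x)$ of minimal norm and $\xi\in\partial p_j(x)$. Then
$$u_j(x)-\lambda_j\chi_j(\xi_0)\le p_j(x)=\langle\xi,x\rangle-u_j^*(\xi)-\lambda_j\chi_j(\xi)\le u_j(x)-\lambda_j\chi_j(\xi).$$
By (2), $\|\xi\|_*\le(1+a_j)\|\xi_0\|_*$. Thus $s_{p_j}\le(1+a_j)(s_{p_{j-1}}+a_js_\Phi)$, and therefore $s_g\le\frac14e^{1/4}s_\Phi\le\frac12s_\Phi$.

(b) We have $M_{u_j}\ge a_jM_\Phi$ and $M_{u_i}\ge M_{p_{i-1}}$, while (3) gives $M_{p_i}\ge M_{u_i}-4\lambda_i$. Together with (1) this yields $M_g\ge a_jM_\Phi-a_j^2$. Since $\delta_j\le a_j^2$, (b) follows.

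(c) First let $\zeta,\zeta'\in\partial_{2\delta_j}p_j(x)$. The function $p_j^*-\langle\cdot,x\rangle+p_j(x)$ is nonnegative and is at most $2\delta_j$ at $\zeta$ and $\zeta'$. Hence $M_{p_j^*}(\zeta,\zeta')\le4\delta_j$. By (3), for $\eta\in T_j$,
$$\tfrac12\lambda_j\beta_j\big(\|\zeta+\eta h\|_*-\|\zeta'+\eta h\|_*\big)^2\le\lambda_jM_{\chi_j}(\zeta,\zeta')\le4\delta_j=\tfrac12\lambda_j\beta_ja_j^2 .$$
So these two norms differ by at most $a_j$ for $\eta\in T_j$, and by at most $3a_j$ for $\eta\in[0,j]$.

Next, (1) and (3) give $g=p_j+A\Phi-w$ with $A:=\sum_{j<i\le k}a_i\le a_j$ and $0\le w\le\delta_j$. Any $\xi\in\partial_{\delta_j}g(x)$ therefore satisfies
$$p_j(y)-p_j(x)-\langle\xi,y-x\rangle+2\delta_j\ge-a_j\|y-x\|\quad\text{for all }y\in E.$$
Inserting a continuous affine function between the two sides by the sandwich theorem, we obtain $\xi\in\partial_{2\delta_j}p_j(x)+a_j\mathbb B_*$. With the preceding estimate, this proves (c). $\square$

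## 4. Limits of slopes in general Banach spaces

We begin with the necessity of a carrier. The proof rests on the classical fact that a convex function agrees with its $t$-Lipschitz regularization exactly where its slope is at most $t$ (see [9]).

**Proposition 4.1.** *In any Banach space $E$, every $\psi\in\mathcal L(E)$ has a carrier.*

**Proof.** If $\psi\equiv+\infty$, take $\Phi=0$. Otherwise let $s_{f_k}\xrightarrow{e}\psi$ and $m:=\inf\psi<+\infty$. For each $z\in\operatorname{dom}\psi$ choose $z_k\to z$ with $\limsup_ks_{f_k}(z_k)\le\psi(z)$. Fix one point $b\in\operatorname{dom}\psi$ with its sequence $\{b_k\}_k$. Adding constants, we may assume that $f_k(b_k)=0$ for large $k$. Lemma 2.1(a), used at $b_k$ and at $z_k$, shows that $\{f_k(z_k)\}_k$ is eventually bounded for each $z\in\operatorname{dom}\psi$.

For $t>m$ put
$$f_{k,t}(x):=\inf_{y\in E}\{f_k(y)+t\|y-x\|\}.$$
If $\psi(z)<t$, then for large $k$ we have $s_{f_k}(z_k)<t$, and Lemma 2.1(a) gives
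$$f_{k,t}(z_k)=f_k(z_k),\qquad f_{k,t}(y)\ge f_k(z_k)-s_{f_k}(z_k)\|y-z_k\|\ \text{ for all } y. \tag{4}$$
Such a point $z$ exists. So for large $k$ the functions $f_{k,t}$ are finite, convex and $t$-Lipschitz, and they form a pointwise bounded sequence. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The pointwise limit $\gamma_t:=\lim_{\mathcal U}f_{k,t}$ is convex and $t$-Lipschitz.

By (4), if $\psi(z)<t$ then $\gamma_t(z)=\lim_{\mathcal U}f_k(z_k)$ and $s_{\gamma_t}(z)\le\psi(z)$. The last inequality is obvious when $\psi(z)\ge t$. Hence $s_{\gamma_t}\le\psi$ on $E$, and
$$\psi(z)<t<t'\ \Longrightarrow\ \gamma_t(z)=\gamma_{t'}(z). \tag{5}$$

We claim that, conversely, for $m<t<t'$,
$$\gamma_t(x)=\gamma_{t'}(x)\ \Longrightarrow\ \psi(x)\le t. \tag{6}$$
Let $\varepsilon>0$. For infinitely many $k$ we have $f_{k,t'}(x)<f_{k,t}(x)+\varepsilon$, so there is $y_k\in\operatorname{dom}f_k$ with
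$$f_k(y_k)+t'\|y_k-x\|\le f_k(y)+t\|y-x\|+\varepsilon\quad\text{for all }y\in E.$$
Taking $y=y_k$ gives $\|y_k-x\|\le\varepsilon/(t'-t)$. For general $y$ we get $f_k(y)\ge f_k(y_k)-t\|y-y_k\|-\varepsilon$. By Lemma 2.1(b), $s_{f_k}$ is at most $t+\sqrt\varepsilon$ at some point within distance $\sqrt\varepsilon+\varepsilon/(t'-t)$ of $x$. Letting $\varepsilon\downarrow0$ along increasing indices $k$, the epi-convergence yields (6).

Apply Lemma 2.3 to the functions $\gamma_t$ with $t>m$ rational, and let $\Phi$ be the resulting function. Suppose that $M_\Phi(x,z_n)\to0$ and $\liminf_n\psi(z_n)<t<t'$ with $t,t'$ rational. By (5), $\gamma_t(z_n)=\gamma_{t'}(z_n)$ for infinitely many $n$. Hence $\gamma_t(x)=\gamma_{t'}(x)$, and $\psi(x)\le t$ by (6). This proves (C2). $\square$

For the converse we use the Josefson–Nissenzweig theorem [10, 12]: the dual of every infinite dimensional Banach space contains a weak$^*$ null sequence of norm one functionals.

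**Proposition 4.2.** *Let $E$ be infinite dimensional and let $\psi:E\to[0,+\infty]$ have a carrier. Then there are Lipschitz convex functions $f_k:E\to\mathbb R$ such that*
$$s_{f_k}\xrightarrow{e}\psi\qquad\text{and}\qquad\operatorname{gph}\partial f_k\xrightarrow{PK}\{\psi=0\}\times\{0\}.$$

**Proof.** Let $\Phi$ be a carrier and let $\{h_k\}_k$ be weak$^*$ null with $\|h_k\|_*=1$. Choose $e_k\in E$ with $\|e_k\|\le2$ and $\langle h_k,e_k\rangle=1$. For $x\in E$ put
$$\hat x_k:=x-\langle h_k,x\rangle e_k,$$
so that $\hat x_k\in\ker h_k$ and $\hat x_k\to x$. Let $g_k$ be the function given by Proposition 3.1 for $\Phi$, $h_k$ and $k$. Then
$$s_{g_k}\le\sigma:=\tfrac12\min\{1,\psi\}. \tag{7}$$

Let $I_k$ be the set of triples $(z,\xi,\eta)$ with $z\in E$, $\xi\in\partial g_k(z)$ and $\eta\in[0,k]$. Define on $I_k$
$$\pi_k(z,\xi,\eta):=\begin{cases}0&\text{if }\|\xi+\eta h_k\|_*\ge\psi(z),\\ 1/(1+\eta)&\text{otherwise,}\end{cases}$$
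and set
$$f_k(y):=\sup_{(z,\xi,\eta)\in I_k}\big\{g_k(z)+\langle\xi,y-z\rangle+\eta\langle h_k,y\rangle-\pi_k(z,\xi,\eta)\big\}. \tag{8}$$
We have $f_k\le g_k+k|h_k|$. Thus $f_k$ is finite, convex and $(k+1)$-Lipschitz, and
$$f_k\le g_k\quad\text{on }\ker h_k. \tag{9}$$
Let $x_k\to x$ and $\eta\ge0$. For $k\ge\eta$, the choice $z=x_k$ in (8) gives $f_k(x_k)\ge g_k(x_k)+\eta\langle h_k,x_k\rangle-1/(1+\eta)$. Since $\langle h_k,x_k\rangle\to0$, the functions $g_k$ are $1$-Lipschitz and $\eta$ is arbitrary, we obtain
$$\liminf_{k\to\infty}\big(f_k(x_k)-g_k(x)\big)\ge0. \tag{10}$$

Now fix $x\in E$ and write $\rho_k:=\|\hat x_k-x\|$.

**Step 1: the upper inequality.** Assume $\psi(x)<+\infty$ and let $k\ge2\psi(x)$. By (7) there is $\xi_k\in\partial g_k(x)$ with $\|\xi_k\|_*\le\psi(x)$. By continuity, $\|\xi_k+\eta_kh_k\|_*=\psi(x)$ for some $\eta_k\in[0,2\psi(x)]$. Then $\pi_k(x,\xi_k,\eta_k)=0$. The corresponding affine minorant of $f_k$ in (8) has a gradient of norm $\psi(x)$. By (9), its value at $\hat x_k$ is at least
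$$g_k(x)-\rho_k\ge g_k(\hat x_k)-2\rho_k\ge f_k(\hat x_k)-2\rho_k.$$
Lemma 2.1(b) now gives points $x_k\to x$ with $s_{f_k}(x_k)\le\psi(x)+\sqrt{2\rho_k}$.

**Step 2: the lower inequality.** Let $x_k\to x$. We may assume $\psi(x)>0$. Take a real $t$ with $\sigma(x)<t<\psi(x)$. Using (C2), choose an integer $j\ge t+1$ so large that $\tau:=t-11a_j>\sigma(x)$ and
$$M_\Phi(x,z)\le2a_j\ \Longrightarrow\ \psi(z)>t. \tag{11}$$

Fix $k\ge j$ and put $D:=\partial_{\delta_j}g_k(x)\subset\mathbb B_*$. By (7) there is $\xi_0\in D$ with $\|\xi_0\|_*\le\sigma(x)$. The convex function $\varphi(\eta):=\|\xi_0+\eta h_k\|_*$ satisfies $\varphi(0)<t-5a_j$ and $\varphi(j)\ge t$. Hence there is $\bar\eta\in(0,j)$ such that, for $\eta\ge0$,
$$\varphi(\eta)\ge t-5a_j\iff\eta\ge\bar\eta. \tag{12}$$
The set
$$K:=\{\xi+\eta h_k\mid\xi\in D,\ \eta\ge\bar\eta\}$$
is convex and weak$^*$ closed, since $D$ is weak$^*$ compact. Its elements have norm at least $t-10a_j$. For $\eta\le j$ this follows from (12) and Proposition 3.1(c), and for $\eta>j$ from $\|\xi+\eta h_k\|_*\ge\eta-1$. Separating $K$ from the weak$^*$ compact ball $\tau\mathbb B_*$, we find $v_k\in E$ with $\|v_k\|=1$ and
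$$\langle\zeta,v_k\rangle\le-\tau\quad\text{for all }\zeta\in K. \tag{13}$$
As $\eta$ is unbounded in the definition of $K$, this forces $\langle h_k,v_k\rangle\le0$.

For $(z,\xi,\eta)\in I_k$ put
$$\Delta:=g_k(x)-g_k(z)-\langle\xi,x-z\rangle+\pi_k(z,\xi,\eta)\ge0.$$

**Claim.** If $\Delta\le\delta_j$, then $\xi+\eta h_k\in K$.

Indeed, the affine minorant $g_k(z)+\langle\xi,\cdot-z\rangle$ of $g_k$ is exact at $z$ and is within $\delta_j$ of $g_k$ at $x$. Therefore $\xi\in D$ and $M_{g_k}(x,z)\le\delta_j$. Proposition 3.1(b) and (11) give $\psi(z)>t$. If $\eta>j$, then $\eta\ge\bar\eta$. If $\eta\le j$, then $1/(1+\eta)>\delta_j$, so $\pi_k(z,\xi,\eta)=0$ and $\|\xi+\eta h_k\|_*\ge\psi(z)>t$. Proposition 3.1(c) then gives $\varphi(\eta)\ge t-5a_j$, and again $\eta\ge\bar\eta$ by (12). The claim is proved.

Set $r:=\delta_j/(1+\tau)$, which does not depend on $k$, and $y_k:=\hat x_k+rv_k$. The affine function indexed by $(z,\xi,\eta)$ in (8) takes at $y_k$ the value
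$$g_k(x)-\Delta+\langle\xi,\hat x_k-x\rangle+r\langle\xi+\eta h_k,v_k\rangle.$$
If $\Delta\le\delta_j$, this is at most $g_k(x)+\rho_k-r\tau$ by the claim and (13). If $\Delta>\delta_j$, then, because $\langle h_k,v_k\rangle\le0$, it is at most $g_k(x)-\delta_j+\rho_k+r$, which is the same number. Consequently
$$f_k(y_k)\le g_k(x)+\rho_k-r\tau\quad\text{for all }k\ge j.$$
Since $\|x_k-y_k\|\to r$, Lemma 2.1(a) and (10) yield
$$\liminf_{k\to\infty}s_{f_k}(x_k)\ge\liminf_{k\to\infty}\frac{f_k(x_k)-f_k(y_k)}{\|x_k-y_k\|}\ge\tau .$$
Letting $j\to\infty$ and then $t\uparrow\psi(x)$, we get the lower inequality. Thus $s_{f_k}\xrightarrow{e}\psi$.

**Step 3: the subdifferentials.** If $\psi(x)=0$, Step 1 shows that $(x,0)$ lies in the lower limit of the sets $\operatorname{gph}\partial f_k$.

Conversely, suppose that along a subsequence $x_k^*\in\partial f_k(x_k)$ and $(x_k,x_k^*)\to(x,x^*)$ in norm. Step 2 gives $\psi(x)\le\|x^*\|_*$. For $y\in E$, (9) gives $g_k(\hat y_k)\ge f_k(x_k)+\langle x_k^*,\hat y_k-x_k\rangle$. By (10), along the subsequence,
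$$\langle x^*,y-x\rangle\le\liminf_k\big(g_k(y)-g_k(x)\big).$$
If $\|y-x\|\le\delta_j/2$ and $k\ge j$, every $\xi\in\partial g_k(y)$ belongs to $\partial_{\delta_j}g_k(x)$, because $g_k$ is $1$-Lipschitz. By (7) and Proposition 3.1(c) with $\eta=0$, such a $\xi$ has norm at most $\sigma(x)+5a_j$. Hence
$$g_k(y)-g_k(x)\le(\sigma(x)+5a_j)\|y-x\|.$$
It follows that $\|x^*\|_*\le\sigma(x)+5a_j$ for every $j$. So $\psi(x)\le\|x^*\|_*\le\frac12\min\{1,\psi(x)\}$, which forces $\psi(x)=0$ and $x^*=0$. $\square$

Propositions 4.1 and 4.2 together give the main theorem.

**Theorem 4.3.** *Let $E$ be an infinite dimensional Banach space and let $\psi:E\to[0,+\infty]$. The following assertions are equivalent:*

(a) *$\psi$ is the epigraphical limit of the slopes of a sequence of lsc proper convex functions;*

(b) *$\psi$ has a carrier;*

(c) *there are Lipschitz convex functions $f_k$ on $E$ with $s_{f_k}\xrightarrow{e}\psi$ and $\operatorname{gph}\partial f_k\xrightarrow{PK}\{\psi=0\}\times\{0\}$.*

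Slopes depend on the norm, but the class of their limits does not.

**Corollary 4.4.** *If $E$ is infinite dimensional, then $\mathcal L(E)$ is the same for all equivalent norms. It is stable under finite sums and finite maxima.*

**Proof.** Condition (C2) does not involve the norm, and slopes for equivalent norms are comparable up to a constant factor. So a small positive multiple of a carrier for one norm is a carrier for the other. If $\Phi_1,\Phi_2$ are carriers of $\psi_1,\psi_2$, then $(\Phi_1+\Phi_2)/2$ is a carrier of both $\psi_1+\psi_2$ and $\max\{\psi_1,\psi_2\}$. $\square$

The next corollary shows that no assumption on a nonconstant limit function alone can replace (CTA) in [15, Theorem 4.10].

**Corollary 4.5.** *Let $E$ be infinite dimensional and let $f$ be a nonconstant lsc proper convex function on $E$. There are Lipschitz convex functions $f_k$ such that $s_{f_k}\xrightarrow{e}s_f$, while*
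$$\operatorname{gph}\partial f_k\xrightarrow{PK}(\operatorname{argmin}f)\times\{0\}\ne\operatorname{gph}\partial f.$$

**Proof.** Apply Theorem 4.3 to $s_f\in\mathcal L(E)$. If $\operatorname{gph}\partial f$ were contained in $E\times\{0\}$, it would equal $E\times\{0\}$ by the maximal monotonicity of $\partial f$ [16], and $f$ would be constant. $\square$

To recognize functions which are not slopes, we use a simple observation. Let $f$ be lsc, proper and convex, with $0\le t<s_f(x)<+\infty$. By Lemma 2.1(a) there is $y\neq x$ with $f(x)-f(y)>t\|x-y\|$. Convexity gives $f(w)-f(y)>t\|w-y\|$ for all $w=x+\lambda(x-y)$ with $\lambda\ge0$. Therefore
$$s_f>t\ \text{ on a half-line issuing from }x. \tag{14}$$

**Corollary 4.6.** *If $E$ is infinite dimensional, the Lipschitz function*
$$\psi(x):=\min\big\{\|x\|,\max\{1,4-\|x\|\}\big\}$$
*belongs to $\mathcal L(E)$ and is not the slope of any lsc proper convex function.*

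**Proof.** The Lipschitz convex function $\gamma(x):=\sqrt{1+\|x\|^2}$ satisfies $s_\gamma(x)\le\min\{\|x\|,1\}\le\psi(x)$. Moreover $\gamma(z_n)\to\gamma(x)$ implies $\psi(z_n)\to\psi(x)$. Lemma 2.3 thus provides a carrier. Since $\psi(x)=2$ for $\|x\|=2$ and $\psi(x)=1$ for $\|x\|\ge3$, property (14) fails for $\psi$. $\square$

As $\psi(0)=0$, this function satisfies the requirement on the limit in condition (b') of [15, Theorem 4.9]. So without (CTA) the conclusion there that the limit is a slope fails in every infinite dimensional space.

## 5. Limits of slopes and locally uniformly rotund norms

A norm $|\cdot|$ is LUR if $|z_n|\to|x|$ and $|x+z_n|\to2|x|$ imply $z_n\to x$. We shall use Stone's theorem: every open cover of a metric space has an open refinement which is a countable union of discrete families, in particular of families of pairwise disjoint sets [6, Theorem 4.4.1].

**Theorem 5.1.** *For a Banach space $E$ the following assertions are equivalent:*

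(a) *$E$ is infinite dimensional and admits an equivalent LUR norm;*

(b) *every lsc function $\psi:E\to[0,+\infty]$ with $\inf\psi>0$ belongs to $\mathcal L(E)$;*

(c) *every Lipschitz function $\psi:E\to[1,2]$ belongs to $\mathcal L(E)$.*

**Proof.** (a)$\Rightarrow$(b) Apply Lemma 2.3 to an equivalent LUR norm, with the constant function $1$ in place of $\psi$. We get a $1$-Lipschitz convex function $\Lambda$ such that
$$M_\Lambda(x,z_n)\to0\ \Longrightarrow\ z_n\to x. \tag{15}$$
Then $\min\{1,\inf\psi\}\,\Lambda$ is a carrier of $\psi$, and Theorem 4.3 applies.

The implication (b)$\Rightarrow$(c) is evident.

(c)$\Rightarrow$(a) Suppose first that $E$ is finite dimensional. Then (CTA) always holds. By [15, Proposition 2.5 and Theorem 3.3], any sequence of slopes has a subsequence which epi-converges to a slope or to the constant $+\infty$. But $\max\{1,2-\|\cdot\|\}$ is not a slope, by (14). Hence $E$ is infinite dimensional.

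By Stone's theorem, for each $n$ there are families $\mathcal V_{n,m}$, $m\in\mathbb N$, which together cover $E$, each consisting of pairwise disjoint open sets of diameter at most $1/n$. Let $U_{n,m}$ be the union of $\mathcal V_{n,m}$. By (c) and Proposition 4.1, the function
$$1+\min\{1,d(\cdot,E\setminus U_{n,m})\}$$
has a carrier $\Phi_{n,m}$, and we may assume $\Phi_{n,m}(0)=0$.

Let $x\in U_{n,m}$. By (C2) there is $\delta>0$ such that $M_{\Phi_{n,m}}(x,z)\le\delta$ implies $z\in U_{n,m}$. For any Lipschitz convex function $\phi$ on $[0,1]$, the map $\lambda\mapsto\phi(\lambda)-2\phi(\lambda/2)$ is nondecreasing. So $M_{\Phi_{n,m}}(x,\cdot)$ is nondecreasing along half-lines issuing from $x$. Consequently $M_{\Phi_{n,m}}(x,z)\le\delta$ implies that the whole segment $[x,z]$ lies in $U_{n,m}$. Being connected, this segment lies in one member of $\mathcal V_{n,m}$, and $\|z-x\|\le1/n$. It follows that the Lipschitz convex function
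$$\Lambda:=\sum_{n,m}2^{-n-m}\Phi_{n,m}$$
satisfies (15).

The function $\Psi(x):=\Lambda(x)+\Lambda(-x)+\|x\|$ is even, convex and Lipschitz, with $\Psi(0)=0$ and $\Psi\ge\|\cdot\|$. Hence $\{\Psi\le1\}$ is the unit ball of an equivalent norm $|\cdot|$, and $\Psi=1$ on its unit sphere. Let $|x|=|z_n|=1$, put $w_n:=(x+z_n)/2$ and suppose that $|w_n|\to1$. Since $\Psi$ is Lipschitz and $\Psi(w_n/|w_n|)=1$, we have $\Psi(w_n)\to1$. Thus $M_\Lambda(x,z_n)\le M_\Psi(x,z_n)\to0$, and $z_n\to x$ by (15). By homogeneity, $|\cdot|$ is LUR. $\square$

Assertion (a) holds for all infinite dimensional separable spaces and all infinite dimensional reflexive spaces, and it fails for $\ell_\infty$ (see [4, Chapters II and VII]). It also fails for certain infinite dimensional Asplund spaces [8].

When $\inf\psi=0$, convexity does restrict the limit. If some sublevel set at a positive level is bounded, there is just one restriction.

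**Theorem 5.2.** *Let $E$ be an infinite dimensional Banach space admitting an equivalent LUR norm. Let $\psi:E\to[0,+\infty]$ be lsc, with $\{\psi\le t_0\}$ bounded for some $t_0>0$. Then $\psi\in\mathcal L(E)$ if and only if*
$$\bigcap_{t>0}\overline{\operatorname{co}}\,\{\psi\le t\}=\{\psi=0\}. \tag{16}$$

**Proof.** If $\inf\psi>0$, both sides of (16) are empty and Theorem 5.1 applies. So assume $\inf\psi=0$, and put $t_n:=t_0/n$ and $C_n:=\overline{\operatorname{co}}\,\{\psi\le t_n\}\neq\emptyset$.

Suppose that $\psi\in\mathcal L(E)$, let $\Phi$ be a carrier and let $x\in\bigcap_nC_n$. Choose a closed ball $B$ of radius $R$ containing $C_1$, and put $\mu:=\inf_B\Phi$. By (C1) and Lemma 2.1(a), $\Phi\le\mu+2Rt_n$ on $\{\psi\le t_n\}$, hence on $C_n$. Therefore $\Phi(x)=\mu$. Picking $z_n$ with $\psi(z_n)\le t_n$, we get $M_\Phi(x,z_n)\le2Rt_n\to0$, so $\psi(x)=0$ by (C2). The other inclusion in (16) is obvious.

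Conversely, assume (16). Take a $1$-Lipschitz convex function $\Lambda$ satisfying (15), put $c:=\sup_{C_1}\Lambda<+\infty$, and define
$$\gamma_{n,m}:=\max\Big\{0,\ d(\cdot,C_n)+\frac{\Lambda-c}m\Big\},\qquad n,m\in\mathbb N.$$
This $2$-Lipschitz convex function attains its minimum $0$ at all points of $C_n$, and $\psi>t_n$ outside $C_n$. Hence $s_{\gamma_{n,m}}\le(2/t_n)\psi$. Let $\Phi$ be given by Lemma 2.3 for these functions.

It remains to check (C2) at a point $x$ with $\psi(x)>0$. By (16), $x\notin C_n$ for some $n$, and then $\gamma_{n,m}(x)>0$ for some $m$. If $M_\Phi(x,z_i)\to0$, the values of $\gamma_{n,m}$ at $z_i$ and at $(x+z_i)/2$ tend to $\gamma_{n,m}(x)>0$. For large $i$ the maximum is therefore given by its second term at all three points, so
$$M_\Lambda(x,z_i)\le m\,M_{\gamma_{n,m}}(x,z_i)\to0.$$
By (15), $z_i\to x$, and (C2) follows from the lower semicontinuity of $\psi$. Theorem 4.3 completes the proof. $\square$

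**Remark 5.3.** The boundedness assumption cannot be removed from Theorem 5.2. For $x^*\ne0$, the function $\psi(x):=|\langle x^*,x\rangle|(1+\|x\|)$ satisfies (16). A carrier $\Phi$ of $\psi$ would be constant on $\ker x^*$ by (C1). It would then be bounded, hence constant, on each line parallel to $\ker x^*$. By (C2), $\psi$ would be constant on these lines too, which is false.

**Remark 5.4.** Let $E$ be infinite dimensional with an equivalent LUR norm. By Theorem 5.1, *every* lsc function $\psi:E\to[0,+\infty]$ is the epigraphical limit of the functions $\psi+1/n\in\mathcal L(E)$. On the other hand, Theorem 5.2 shows that the distance to a set of two points is not in $\mathcal L(E)$. Thus, starting from slopes, two successive epigraphical limits produce all nonnegative lsc functions, whereas one does not.
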